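# Lower and upper bounds of order β^(−1/9) for solve-based block methods in Neumann boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many solves with the extended stiffness matrix are needed for the planar Neumann boundary control problem as the regularization parameter $\beta$ tends to zero. We consider block methods, which start from the desired state and use only such solves, traces and linear combinations. GMRES with the permuted preconditioner of Wang, Zhang and Chen can be written in this form. On every polygon, each block method needs at least $c\beta^{-1/9}$ solves in the worst case, if the solves may have a relative error $\eta\ge\exp(-c\beta^{-1/9})$ and the mesh size satisfies $h\le\eta\beta$. On convex polygons, we construct a block method that reaches any fixed accuracy with $O(\beta^{-1/9})$ solves, uniformly in $h$, if $\eta\le c\beta^2$. For the undiscretized problem on the disc, the lower bound holds with exact solves, up to a logarithmic factor.

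## 1 Introduction

Many preconditioners for PDE-constrained optimization are designed to reuse an existing solver for the state equation. In [2], Battermann and Sachs built block preconditioners in this way. In [3], Rees, Dollar and Wathen approximated the Schur complement by a product of stiffness and inverse mass matrices. For pure Neumann boundary control, Wang, Zhang and Chen [1] bordered the singular stiffness matrix as in Bochev and Lehoucq [4], permuted the block rows, and obtained a block triangular preconditioner that costs two solves per iteration. They observed mesh independent iteration numbers and described the growth with $1/\beta$ as nearly logarithmic.

Robustness in $\beta$ is known to be possible with additional tools. In [5], Gonçalves, Mathew, Sarkis and Schaerer preconditioned the reduced Hessian for control on a boundary segment by a product involving the Neumann-to-Dirichlet map. In [6], Gonçalves and Sarkis related this Hessian to negative Sobolev norms on convex polygons and constructed multilevel preconditioners. In [7], Sogn and Zulehner obtained robust preconditioners with continuously differentiable elements. These results do not say what can be done with the state solver alone.

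Lower bounds for matrix-vector algorithms were given by Nemirovsky and Yudin [8] and recently by Dereziński, Epperly and Meyer [9]. They concern a worst-case matrix that is accessed as a whole. Here the domain and the differential operator are fixed, and a method may take the matrix apart and combine its blocks in any order.

This paper determines the best exponent of $\beta$ for such methods, which are defined in Section 2.2. We use linear elements on quasi-uniform meshes and measure accuracy by the cost functional.

* On every polygon, $c\beta^{-1/9}$ solves may fail to reduce the cost by one percent, although the optimal control reduces it by 99 percent. This holds for small $\beta$, a solver tolerance $\eta\ge\exp(-c\beta^{-1/9})$ and $h\le\eta\beta$ (Proposition 3-4).
* On convex polygons, $O(\beta^{-1/9}\log(1/\varepsilon))$ solves give accuracy $\varepsilon$ if $\eta\le c\varepsilon\beta^2$. Exact solves are included (Proposition 4-3).
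* For the undiscretized problem on the disc, $c\beta^{-1/9}/\log(1/\beta)$ solves are needed even if they are exact (Proposition 5-1).

To our knowledge, neither the lower bound nor a method attaining it was known.

Section 2 describes the problem and the class of methods. The lower bound is proved in Section 3, and the new preconditioning method is analyzed in Section 4. Section 5 treats the disc, and Section 6 concludes.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$. As in the experiments of [1], the source term is zero, and the problem is
$$
\min_{y,u}\ \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|_\Gamma^2
\quad\text{subject to}\quad -\Delta y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma .
$$
Here $\|\cdot\|$ and $\|\cdot\|_\Gamma$ are the norms of $L_2(\Omega)$ and $L_2(\Gamma)$. We write $|v|_1=\|\nabla v\|$.

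### 2.1 Discretization

Let $V^h$ be the space of continuous piecewise linear functions on a shape regular, quasi-uniform triangulation. Let $I_h$ be nodal interpolation, and let $V\subset V^h$ consist of the functions with mean zero over $\Omega$. Controls are traces of functions in $V^h$. Unless stated otherwise, $c,C>0$ depend only on $\Omega$ and the mesh regularity.

Fix $b\in C_c^\infty(\Omega)$ with $\int b=1$. We assume that $h$ is below a fixed threshold, so that $b_h=I_hb/\int I_hb$ is bounded in $H^1(\Omega)$. Subtracting a multiple of $b_h$ removes the mean of a function without changing its trace.

Let $K,M,M_b,N_b$ be the stiffness, mass, boundary mass and coupling matrices. The extended stiffness matrix of [1] is
$$
K_e=\begin{pmatrix}K&\boldsymbol\omega\\ \boldsymbol\omega^T&0\end{pmatrix},\qquad \boldsymbol\omega=M\mathbf 1 .
$$
One solve with $K_e$ and right-hand side $(M\mathbf f+N_b\mathbf u,0)$ gives the function $G(f,u)\in V$ defined by
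$$
(\nabla G(f,u),\nabla v)=(f,v)+(u,v)_\Gamma\qquad\forall v\in V. \tag{2.1}
$$

The original state equation forces $(u,1)_\Gamma=0$. In the extended system this restriction disappears, because the additional multiplier takes the value $\lambda=(u,1)_\Gamma/|\Omega|$. We treat both problems together. For the extended problem, let $\gamma v=v|_\Gamma$. For the original problem, let $\gamma v$ be $v|_\Gamma$ minus its mean over $\Gamma$. The control space is $U=\gamma V$, and we put
$$
Su=G(0,u),\qquad S^*f=\gamma G(f,0),\qquad N=\gamma S .
$$
By (2.1), $S^*$ is the $L_2$ adjoint of $S$. The operator $N$ is the discrete Neumann-to-Dirichlet map.

The mean of the state decouples, and only the $L_2$ projection of $y_d$ enters the system. We therefore take $y_d\in V$ and minimize
$$
F(u)=\tfrac12\|Su-y_d\|^2+\tfrac\beta2\|u\|_\Gamma^2,\qquad u\in U .
$$

### 2.2 Block methods

A solver is *$\eta$-accurate* if, on input $(f,u)$, it returns $z\in V$ with
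$$
|z-G(f,u)|_1\le\eta\,|G(f,u)|_1 .
$$
This is the usual form of a multigrid error bound.

A *block method* starts with $\mathcal V_0=\operatorname{span}\{y_d\}$. At step $i$ it chooses $f,g\in\mathcal V_{i-1}$, calls the solver with $(f,\gamma g)$, receives $z_i$, and sets $\mathcal V_i=\mathcal V_{i-1}+\operatorname{span}\{z_i\}$. After $k$ solves it returns a control in $\gamma\mathcal V_k$.

The coefficients of the linear combinations are unrestricted. Inner iterations, polynomial and flexible preconditioning, and deflation with computed vectors are therefore allowed. The class does not include auxiliary starting vectors or other operators, such as Robin solves, boundary multigrid, or residual corrections with $K$.

### 2.3 Previous work

The permuted matrix and the preconditioner of [1] are
$$
\mathcal A=\begin{pmatrix}K_e&-N_{be}&0\\ Z_e^T&M_{be}&-N_{be}^T\\ M_e&Z_e&K_e\end{pmatrix},\qquad
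\widehat{\mathcal P}_2=\begin{pmatrix}K_e&-N_{be}&0\\ 0&M_{be}&-N_{be}^T\\ 0&0&K_e\end{pmatrix}.
$$
Here $M_e,M_{be},N_{be}$ are bordered forms of $M,\beta M_b,N_b$, and $Z_e$ involves only the mean of the state.

Write $\widehat{\mathcal P}_2^{-1}\mathcal A=I+\widehat{\mathcal P}_2^{-1}(\mathcal A-\widehat{\mathcal P}_2)$. For a vector with state component $y\in V$, the second term computes the adjoint $p=G(y,0)$, the control $\beta^{-1}\gamma p$ and the state $\beta^{-1}S\gamma p$. In this form, GMRES with zero initial guess is a block method with two solves per iteration.

With direct solves on the finest mesh, Table 5 of [1] reports 5, 12, 32 and 82 iterations for $\beta=10^{-2},10^{-4},10^{-6},10^{-8}$. Successive counts differ by a factor of about $2.5$. The rate $\beta^{-1/9}$ corresponds to a factor of about $1.67$.

## 3 Lower bound

We construct a desired state concentrated near the middle of an edge. There the problem is close to one on a half-plane, where each solve raises the degree of a polynomial by at most two.

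### 3.1 A family of functions on the half-plane

Choose coordinates and $r_0>0$ so that $\Omega$ coincides with $\mathbb R^2_+=\{x_2>0\}$ in the disc $|x|<3r_0$. Take the support of $b$ inside $|x|<r_0$. Let $\|\cdot\|_+$ be the norm of $L_2(\mathbb R^2_+)$.

Fix $A$ with $\frac25\sqrt A\ge1+18/\sqrt{r_0}$. For an integer $n\ge1$ and a number $\Lambda>0$, put
$$
a=An^2,\qquad \delta=a/\Lambda,\qquad \sigma=\sqrt{(n+1)\delta},
$$
and assume $\sigma\le\frac12$. In particular, $\Lambda\ge a\ge1$.

Let $\Pi_j$ be the space of real polynomials $P(t,s)$ of degree at most $j$ in each variable. Define
$$
w_P(x)=\operatorname{Re}\int_0^\infty P(a/\xi,\,2\xi x_2)\,\xi^{1/2}\,e^{-a/(2\xi)-\xi/(2\Lambda)}\,e^{i\xi x_1-\xi x_2}\,d\xi . \tag{3.1}
$$
Plancherel's identity and the substitution $t=a/\xi$, $s=2\xi x_2$ give
$$
(w_P,w_Q)_+=\frac{\pi a}{2}\int_0^\infty\!\!\int_0^\infty PQ\;t^{-2}e^{-t-\delta/t-s}\,ds\,dt . \tag{3.2}
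$$

Under the integral in (3.1), $\partial_1$ acts on $P$ as $i\xi$ and $\partial_2$ acts as $\xi(2\partial_s-1)$. Hence $-\Delta$ acts as $4\xi^2(1-\partial_s)\partial_s$. Given $P,Q\in\Pi_j$, define $Z$ by
$$
\partial_sZ=\frac{t^2}{4a^2}\sum_{l\ge0}\partial_s^lP,\qquad Z(t,0)=2\partial_sZ(t,0)+\frac ta\,Q(t,0).
$$
Then
$$
Z\in t\,\Pi_{j+1},\qquad -\Delta w_Z=w_P,\qquad -\partial_2w_Z=w_Q\ \text{ on }\{x_2=0\}. \tag{3.3}
$$

The harmonic function $w_1$ will serve as the desired state. The first lemma shows that it is almost orthogonal to
$$
Y=\{w_{tq}:q\in\Pi_n\}.
$$
Write $\|q\|_L^2=\int_0^\infty\int_0^\infty q^2e^{-t-s}\,ds\,dt$.

**Lemma 3-1.** *For $q\in\Pi_n$,*
$$
\|w_1\|_+^2\ge c\Lambda,\qquad \|w_{tq}\|_+^2\ge ca\|q\|_L^2,\qquad |(w_1,w_{tq})_+|\le C\sqrt\sigma\,\|w_1\|_+\|w_{tq}\|_+ .
$$

*Proof.* The first bound follows from (3.2) and $\int_0^1t^{-2}e^{-\delta/t}dt=e^{-\delta}/\delta$.

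The orthonormal Laguerre polynomials satisfy $|L_j(t)|\le e^{t/2}$ for $t\ge0$ [10, (7.21.3)]. Expanding $q$ in these polynomials gives
$$
e^{-t}\int_0^\infty q(t,s)^2e^{-s}ds\le(n+1)\|q\|_L^2 .
$$
Put $t_1=\sigma/(n+1)$, so that $\delta/t_1=\sigma$. The region $t<t_1$ carries at most a fraction $\sigma$ of $\|q\|_L^2$. Thus
$$
\|w_{tq}\|_+^2\ge\tfrac{\pi a}2e^{-\sigma}(1-\sigma)\|q\|_L^2 ,
$$
and in (3.2) the region $t<t_1$ carries at most a fraction $C\sigma$ of $\|w_{tq}\|_+^2$.

The region $t>t_1$ contributes at most $\pi a/(2t_1)=\pi\sigma\Lambda/2$ to $\|w_1\|_+^2$, which is again a fraction at most $C\sigma$. The Cauchy–Schwarz inequality on each of the two regions gives the last bound. ∎

**Lemma 3-2.** *Let $z=w_1$ or $z\in Y$. Then*
$$
|\partial^\alpha z(x)|\le Ce^{-n-\sqrt{|x|}}\,\|z\|_+\qquad(|\alpha|\le2,\ x_2\ge0,\ |x|\ge r_0), \tag{3.4}
$$
$$
\|z\|_{H^j(\mathbb R^2_+)}\le C(n\Lambda)^j\|z\|_+\qquad(j\le4). \tag{3.5}
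$$

*Proof.* Write $z=w_P$ with $P=1$ or $P=tq$. For complex $t$ and $j\le n$,
$$
|L_j(t)|\le\sum_l\binom jl\frac{|t|^l}{l!}\le e^{2\sqrt{n|t|}}\le e^{8n+|t|/8}.
$$
Hence $|q(t,s)|\le(n+1)e^{16n+(|t|+|s|)/8}\|q\|_L$. By Cauchy's estimate and Lemma 3-1, in both cases
$$
|\partial_s^lP(t,s)|\le Ce^{17n+(|t|+|s|)/7}\|z\|_+\qquad(l\le2,\ t,s\in\mathbb C).
$$

Since $z$ is even in $x_1$, we may assume $x_1\ge0$. The integrand of (3.1) is holomorphic in the sector $0\le\arg\xi\le\pi/4$ and decays exponentially there at $0$ and at $\infty$. We may therefore integrate along $\xi=re^{i\pi/4}$. On this ray,
$$
|e^{i\xi x_1-\xi x_2}|\le e^{-r|x|/\sqrt2},\qquad |e^{-a/(2\xi)}|=e^{-a/(2\sqrt2r)},\qquad |t|=a/r,\qquad |s|\le2r|x| .
$$
Using $\frac1{2\sqrt2}-\frac17>\frac15$ and $r|x|+a/r\ge2\sqrt{a|x|}$, we obtain for $|x|\ge r_0$
$$
|\partial^\alpha z(x)|\le Ce^{17n}\|z\|_+\int_0^\infty r^{|\alpha|+1/2}e^{-2r|x|/5-a/(5r)}dr\le Ce^{17n-\frac25\sqrt{a|x|}}\|z\|_+ .
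$$
The choice of $A$ gives $\frac25\sqrt{a|x|}\ge18n+\sqrt{|x|}$, which proves (3.4).

For (3.5), apply Plancherel's identity to the derivatives. The relation $L_j'=-\sum_{l<j}L_l$ implies $\|\partial_sq\|_L\le n\|q\|_L$. Also $\xi^{2j}e^{-\xi/\Lambda}\le C\Lambda^{2j}$. Hence, for $|\alpha|=j$,
$$
\|\partial^\alpha w_{tq}\|_+^2\le C(n\Lambda)^{2j}a\|q\|_L^2,\qquad \|\partial^\alpha w_1\|_+^2\le C\int_0^\infty\xi^{2j}e^{-\xi/\Lambda}d\xi\le C\Lambda^{2j+1}.
$$
Lemma 3-1 completes the proof. ∎

### 3.2 Transfer to the finite element space

Let $0\le\chi\le1$ be smooth, equal to $1$ for $|x|\le r_0$ and supported in $|x|<2r_0$. Assume $h<r_0$. For smooth functions on $\overline{\mathbb R^2_+}$, define
$$
\mathcal Ew=I_h(\chi w)-b_h\int_\Omega I_h(\chi w)\ \in V,\qquad Tz=G\big(\mathcal E(-\Delta z),\ \gamma\mathcal E(-\partial_2z)\big).
$$
The function $\mathcal Ew$ vanishes for $|x|\ge3r_0$, so it can also be regarded as a function on $\mathbb R^2_+$. Its trace depends only on the values of $w$ on $\{x_2=0\}$. Therefore (3.3) gives the exact identity
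$$
G(\mathcal Ew_P,\gamma\mathcal Ew_Q)=Tw_Z . \tag{3.6}
$$

**Lemma 3-3.** *Suppose $\mu:=e^{-n}+h(n\Lambda)^2\le1$. For $z=w_1$ or $z\in Y$,*
$$
\|\mathcal Ez-z\|_++\|\gamma\mathcal E\partial_2z-\chi\partial_2z\|_\Gamma+|Tz-\mathcal Ez|_1\le C\mu\|z\|_+ .
$$

*Proof.* Put $f=-\Delta z$ and $g=-\partial_2z$. The standard interpolation estimates give
$$
\|(I-I_h)\chi z\|_{H^1}\le Ch\|z\|_{H^2},\quad \|(I-I_h)\chi f\|\le Ch^2\|z\|_{H^4},\quad \|(I-I_h)\chi g\|_\Gamma\le Ch^{3/2}\|z\|_{H^3}.
$$
By (3.5), each right-hand side is at most $C\mu\|z\|_+$.

The Fourier transforms of $z,f,g$ in $x_1$ vanish at the origin, so these functions have integral zero on every horizontal line. By (3.4), the integrals $\int_\Omega\chi z$, $\int_\Omega\chi f$ and $\int_\Gamma\chi g$ are then at most $Ce^{-n}\|z\|_+$ in modulus. Consequently,
$$
\|\mathcal Ez-\chi z\|_{H^1}+\|\mathcal Ef-\chi f\|+\|\gamma\mathcal Eg-\chi g\|_\Gamma\le C\mu\|z\|_+ . \tag{3.7}
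$$
Together with (3.4), this bounds the first two terms in the lemma.

The derivatives of $\chi$ vanish for $|x|<r_0$. Thus Green's formula and (3.4) give
$$
|(\nabla(\chi z),\nabla v)-(\chi f,v)-(\chi g,v)_\Gamma|\le Ce^{-n}\|z\|_+|v|_1\qquad\forall v\in V.
$$
Compare this with (2.1), use (3.7), and take $v=Tz-\mathcal Ez$. ∎

### 3.3 Number of solves

Let $\mu$ be sufficiently small. Lemma 3-3 and Poincaré's inequality give $|Tz|_1\ge c\|z\|_+$ on $Y$. Hence $T$ is injective on $Y$, and $|Tz-\mathcal Ez|_1\le C_1\mu|Tz|_1$ there.

Define a linear map $X:V\to V$ by $XTz=\mathcal Ez$ for $z\in Y$, and by $X=I$ on the complement of $TY$ that is orthogonal in the energy inner product. Then $|Xv-v|_1\le C_1\mu|v|_1$ for all $v\in V$. So $XG$ is a linear, $C_1\mu$-accurate solver.

Run any block method with this solver and with $y_d=\mathcal Ew_1$. Suppose that it makes $k$ solves, where $2k+1\le n$. By (3.3), (3.6) and induction,
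$$
\mathcal V_i\subset\{\mathcal Ew_P:P\in\Pi_{2i}\}\qquad(0\le i\le k).
$$
The returned control is thus $u=\gamma\mathcal Ew_Q$ with $Q\in\Pi_{2k}$. By (3.6), its exact state is $Su=Tz$ for some $z\in Y$. Lemma 3-1 gives
$$
\|z-w_1\|_+^2\ge(1-C\sqrt\sigma)\big(\|z\|_+^2+\|w_1\|_+^2\big),
$$
and Lemma 3-3 then yields
$$
\|Su-y_d\|\ge\|z-w_1\|_+-C\mu\big(\|z\|_++\|w_1\|_+\big)\ge(1-C\sqrt\sigma-C\mu)\|y_d\| . \tag{3.8}
$$

On the other hand, the control $u_1=\gamma\mathcal E(-\partial_2w_1)$ satisfies $Su_1=Tw_1$. Moreover,
$$
\int_{\mathbb R}|\partial_2w_1(x_1,0)|^2dx_1\le\pi\int_0^\infty\xi^3e^{-\xi/\Lambda}d\xi\le C\Lambda^3\|w_1\|_+^2 .
$$
By Lemma 3-3,
$$
F(u_1)\le C(\mu^2+\beta\Lambda^3)F(0). \tag{3.9}
$$

Given $\varepsilon$, choose $\Lambda=c_1\beta^{-1/3}$ and $n=\lfloor c_2\Lambda^{1/3}\rfloor$ with $c_1,c_2\le1$. Then $\beta\Lambda^3=c_1^3$ and $\sigma^2\le2Ac_2^3$. Fix $c_1,c_2$ so small that $\sigma\le\frac12$, that $C\sqrt\sigma\le\varepsilon/4$ in (3.8), and that $C\beta\Lambda^3\le\varepsilon/2$ in (3.9).

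Put $c_0=c_2c_1^{1/3}/4$. For small $\beta$ we have $n\ge2c_0\beta^{-1/9}+1$ and $n\Lambda\le\beta^{-4/9}$. If $\exp(-c_0\beta^{-1/9})\le\eta\le1$ and $h\le\eta\beta$, then
$$
\mu\le\eta\big(\exp(-c_0\beta^{-1/9})+\beta^{1/9}\big).
$$
The bracket tends to zero with $\beta$. For small $\beta$ it follows that $C_1\mu\le\eta$, and that the terms containing $\mu$ in (3.8) and (3.9) are at most $\varepsilon/4$. We have proved the following result.

**Proposition 3-4.** *Let $\Omega$ be a Lipschitz polygon and $0<\varepsilon<\frac12$. There are $c_0,\beta_0>0$, depending only on $\Omega$, the mesh regularity and $\varepsilon$, with the following property. Suppose*
$$
0<\beta\le\beta_0,\qquad \exp(-c_0\beta^{-1/9})\le\eta\le1,\qquad h\le\eta\beta .
$$
*Then there are a nonzero $y_d\in V$ and a linear $\eta$-accurate solver such that $\min F\le\varepsilon F(0)$, while every block method with at most $c_0\beta^{-1/9}$ solves returns a control with $F(u)\ge(1-\varepsilon)F(0)$.*

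The same desired state and the same solver work against all block methods.

## 4 Preconditioning

In this section, $\Omega$ is a convex polygon and $0<\beta\le1$. For a positive definite operator $B$ on $U$, write $\|u\|_B^2=(Bu,u)_\Gamma$.

### 4.1 A new preconditioning method

For $\beta^{1/3}\le\tau\le1$, put
$$
H_\tau=\tau^3I+S^*S,\qquad B_\tau=(\tau I+N)^3 .
$$
The optimal control solves $H_\tau u=S^*y_d$ with $\tau=\beta^{1/3}$.

The idea of preconditioning this equation through $N$ comes from [5]. We apply $B_\tau^{-1}$ approximately by a polynomial in $N$. To handle the vertices of $\Omega$, we add a recursive correction with a larger regularization parameter. The recursion is modeled on the multilevel iteration of Axelsson and Vassilevski [11], but all levels use the same mesh.

Let $\tau_0$ be the minimum of $1$ and half the shortest edge length of $\Omega$. The constants $R\ge2$ and $\alpha>0$, and the numbers of steps, are fixed in Section 4.3.

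**Procedure $\mathrm{INNER}_\tau(r)$.** Perform $\ell$ Arnoldi steps for $N$ in $L_2(\Gamma)$, starting from $r$. Each step costs one solve. Represent $N$ by the symmetric tridiagonal matrix formed from the computed diagonal and subdiagonal coefficients. Return the resulting Galerkin approximation of $B_\tau^{-1}r$ in the span of the first $\ell-2$ basis vectors. If the process terminates early, use all the basis vectors.

**Procedure $\mathrm{SOLVE}_\tau(r)$.** Starting from $x_0=0$, iterate
$$
r_i=r-H_\tau x_i,\qquad x_{i+1}=x_i+\alpha\big(\mathrm{SOLVE}_{R\tau}(r_i)+\mathrm{INNER}_\tau(r_i)\big). \tag{4.1}
$$
The recursive term is omitted if $R\tau>\tau_0$. Each residual costs two solves.

Applied with $\tau=\beta^{1/3}$ and $r=S^*y_d$, this is a block method.

### 4.2 Spectral analysis of the preconditioner

By (2.1), $N$ is symmetric, and
$$
(Nu,u)_\Gamma=|Su|_1^2,\qquad |(u,v)_\Gamma|\le(Nu,u)_\Gamma^{1/2}|v|_1\quad(u\in U,\ v\in V). \tag{4.2}
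$$
Its eigenvalues $\nu_1\ge\nu_2\ge\cdots$ satisfy
$$
ch\le\nu_j\le C/j . \tag{4.3}
$$

For the left inequality, extend $u$ by zero at the interior nodes and remove the mean with $b_h$. The resulting $v$ has $|v|_1\le Ch^{-1/2}\|u\|_\Gamma$, and (4.2) applies.

For the right inequality, note that the $\nu_j$ are the nonzero eigenvalues of the quotient $\|\gamma v\|_\Gamma^2/|v|_1^2$ on $V$. The trace theorem gives $\nu_1\le C$. If $v$ has mean zero on each of $j$ arcs of equal length that partition $\Gamma$, then
$$
\|\gamma v\|_\Gamma^2\le Cj^{-1}|v|_{H^{1/2}(\Gamma)}^2\le Cj^{-1}|v|_1^2 .
$$
The min–max principle gives $\nu_{j+1}\le C/j$.

Let $\varrho$ be the distance along $\Gamma$ to the nearest vertex. We use two known facts about convex polygons; see [12], in particular Theorem 1.5.2.8, and [13, Section 2].

* The Laplacian is an isomorphism from $H^2(\Omega)\cap H_0^1(\Omega)$ onto $L_2(\Omega)$.
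* The map $w\mapsto\partial_nw$ is bounded from $H^2(\Omega)\cap H_0^1(\Omega)$ onto $\prod_eH^{1/2}_{00}(e)\subset H^{1/2}(\Gamma)$. The product is over the edges of $\Omega$, and the squared norm on an edge is $|\phi|^2_{H^{1/2}(e)}+\int_e\phi^2/\varrho$.

**Lemma 4-1.** *We have $S^*S\le CN^3$, and hence $H_\tau\le CB_\tau$. If $R\ge2$ and $R\tau\le\tau_0$, then*
$$
H_\tau^{-1}\le CR^{1/6}\big(H_{R\tau}^{-1}+B_\tau^{-1}\big).
$$
*The constants do not depend on $R$, $\tau$ or $h$.*

*Proof.* Let $u\in U$, $y=Su$ and $\lambda=(u,1)_\Gamma/|\Omega|$. By (2.1), $(\nabla y,\nabla v)=-\lambda\int v$ for $v\in V^h\cap H_0^1$. Taking $v=b_h$ shows $|\lambda|\le C|y|_1$. For $w\in H^2\cap H_0^1$, take $v=I_hw$ and use Green's formula to obtain
$$
\Big|(y,\partial_nw)_\Gamma-(y,\Delta w)+\lambda\int w\Big|\le Ch|y|_1\|w\|_{H^2}. \tag{4.4}
$$
The choice $w=b$ and the inverse inequality $h|y|_1\le C\|y\|$ give $|\lambda|\le C\|y\|$. Therefore
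$$
|(y,\partial_nw)_\Gamma|\le C\|y\|\,\|w\|_{H^2}\qquad\forall w\in H^2\cap H_0^1 . \tag{4.5}
$$

*Step 1: the first assertion.* Let $w\in H^2\cap H_0^1$ solve $-\Delta w=y-\kappa$ with a constant $\kappa$. For the original problem, take $\kappa=0$; then $\lambda=0$ and $\int_\Gamma\partial_nw=0$. For the extended problem, choose $\kappa$ so that $\int w=0$. This is possible with $|\kappa|\le C\|y\|$, because the Dirichlet solution for the source $1$ has positive integral. With $g=Nu$, in both cases
$$
\|w\|_{H^2}\le C\|y\|,\qquad \lambda\int w=0,\qquad -(y,\Delta w)=\|y\|^2,\qquad (y,\partial_nw)_\Gamma=(g,\partial_nw)_\Gamma .
$$

Extend $\partial_nw$ boundedly to $H^1(\Omega)$, take the Clément interpolant, and remove the mean with $b_h$. This gives $v\in V$ with $|v|_1\le C\|y\|$ and $\|\partial_nw-v\|_\Gamma\le Ch^{1/2}\|y\|$. By (4.2) and (4.4),
$$
\|y\|\le C\big((Ng,g)_\Gamma^{1/2}+h^{1/2}\|g\|_\Gamma+h(Nu,u)_\Gamma^{1/2}\big).
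$$
Since $N\ge chI$, the right-hand side is at most $C(N^3u,u)_\Gamma^{1/2}$.

*Step 2: a truncated reverse estimate.* Put $\tau'=R\tau$. Define $N'=\min(N,\tau')$ by the spectral theorem, and let
$$
\phi=N'Nu,\qquad E=(N'N^2u,u)_\Gamma=(y,\phi)_\Gamma .
$$
Then $\|\phi\|_\Gamma^2\le\tau'E$. Also $\phi=\gamma SN'u$ and $|SN'u|_1^2\le E$, so $|\phi|^2_{H^{1/2}(\Gamma)}\le CE$.

Let $I$ be a segment of length $\tau'$ that lies in an edge and ends at a vertex. The embedding $H^{1/2}\subset L_{12}$, scaled to $I$, gives $(\int_I\phi^{12})^{1/6}\le C\tau'^{1/6}E$. By Hölder's inequality,
$$
\int_I\frac{\phi^2}{\max(\varrho,\tau)}\le C\tau'^{1/6}E\Big(\int_0^\infty\max(s,\tau)^{-6/5}ds\Big)^{5/6}\le CR^{1/6}E .
$$
Outside these segments, $\varrho\ge\tau'$. Hence
$$
\int_\Gamma\frac{\phi^2}{\max(\varrho,\tau)}\le CR^{1/6}E . \tag{4.6}
$$

The cutoff $\psi=\min(1,\varrho/\tau)$ satisfies, on each edge $e$,
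$$
\frac{\psi(x)^2}{\varrho(x)}+\int_e\frac{|\psi(x)-\psi(x')|^2}{|x-x'|^2}\,dx'\le\frac C{\max(\varrho(x),\tau)} .
$$
Indeed, the integrand is at most $\min(\tau^{-2},|x-x'|^{-2})$, and if $\varrho(x)\ge2\tau$ it vanishes for $|x-x'|\le\varrho(x)/2$. With (4.6), it follows that
$$
\sum_e\|\psi\phi\|^2_{H^{1/2}_{00}(e)}+\tau^{-1}\|(1-\psi)\phi\|_\Gamma^2\le CR^{1/6}E .
$$

Write $\psi\phi=\partial_nw$ with $w\in H^2\cap H_0^1$ and $\|w\|_{H^2}^2\le CR^{1/6}E$. Apply (4.5) to the first term of $E=(y,\psi\phi)_\Gamma+(y,(1-\psi)\phi)_\Gamma$ and the Cauchy–Schwarz inequality to the second. This yields
$$
E\le CR^{1/6}\big(\|y\|^2+\tau\|y\|_\Gamma^2\big).
$$
The trace inequality and $|y|_1^2=(u,y)_\Gamma$ give
$$
\tau\|y\|_\Gamma^2\le C\big(\|y\|^2+\tau^2|y|_1^2\big)\le C\big(\|y\|^2+\tau^2\|u\|_\Gamma\|y\|_\Gamma\big).
$$
By Young's inequality, $\tau\|y\|_\Gamma^2\le C\|u\|_{H_\tau}^2$. Thus
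$$
E\le CR^{1/6}\|u\|_{H_\tau}^2 . \tag{4.7}
$$

*Step 3: a stable splitting.* Write $u=u_1+u_2$, where $u_2$ is the spectral component on which $N\le\tau'$. Then
$$
\tau'^3\|u_1\|_\Gamma^2+(N^3u_2,u_2)_\Gamma\le E .
$$
Step 1 applied to $u_2$ gives $\|Su_1\|\le\|Su\|+C\sqrt E$. Using also $B_\tau\le4(\tau^3I+N^3)$ and (4.7), we obtain
$$
\|u_1\|_{H_{\tau'}}^2+\|u_2\|_{B_\tau}^2\le CR^{1/6}\|u\|_{H_\tau}^2 .
$$
Hence, for every $r\in U$,
$$
(r,u)_\Gamma^2\le CR^{1/6}\big(\|r\|^2_{H_{\tau'}^{-1}}+\|r\|^2_{B_\tau^{-1}}\big)\|u\|^2_{H_\tau}.
$$
Taking $u=H_\tau^{-1}r$ finishes the proof. ∎

### 4.3 Number of solves

Call $d$ a *half-accurate* solution of $Bd=r$ if $\|d-B^{-1}r\|_B\le\frac12\|r\|_{B^{-1}}$. Such a vector satisfies
$$
(r,d)_\Gamma\ge\tfrac12\|r\|_{B^{-1}}^2,\qquad \|d\|_B\le\tfrac32\|r\|_{B^{-1}} . \tag{4.8}
$$
The next proof uses the outlier polynomials of Axelsson and Lindskog [14].

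**Lemma 4-2.** *Let $\eta\le c\beta^2$ with $c$ sufficiently small. For a suitable $\ell\le C\tau^{-1/3}$, the procedure $\mathrm{INNER}_\tau(r)$ returns a half-accurate solution of $B_\tau d=r$.*

*Proof.* Each computed product of $N$ with a unit vector has error at most $C\eta$. Complete the Arnoldi vectors to an orthonormal basis of $U$. In the matrix of $N$, replace the entries on and below the diagonal of the first $\ell$ columns by the computed ones, and change the first $\ell$ rows symmetrically.

The resulting operator $\widetilde N$ is symmetric, and $\|\widetilde N-N\|\le C\sqrt\ell\,\eta$. The Arnoldi vectors are its exact Lanczos vectors. So the procedure returns the exact Galerkin approximation for $\widetilde B=(\tau I+\widetilde N)^3$. In case of early termination, use only the computed columns; the output is then $\widetilde B^{-1}r$.

For $\ell\le C\tau^{-1/3}$, the inequality $\beta\le\tau^3$ gives $\|\widetilde N-N\|\le Cc\tau^3\le\tau/2$. By (4.3) and Weyl's inequality, the eigenvalues of $\tau I+\widetilde N$ lie in $[\tau/2,C\tau^{1/3}]$, except for at most $\lceil\tau^{-1/3}\rceil$ larger ones $x_j$.

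A scaled Chebyshev polynomial of degree $O(\tau^{-1/3})$ equals $1$ at zero and has modulus at most $1/20$ on this interval. Multiply it by $\prod_j(1-x/x_j)$, and write the product as $1-xp(x)$. On the spectrum, $|1-xp(x)|\le1/20$, and therefore $|1-x^3p(x)^3|\le1/6$. If $\ell\ge3\deg p+3$, the relative Galerkin error in the $\widetilde B$ norm is at most $1/6$.

Finally, $\|\widetilde B-B_\tau\|\le Cc\tau^3$ and $B_\tau\ge\tau^3I$. Thus $(1-Cc)B_\tau\le\widetilde B\le(1+Cc)B_\tau$, and the assertion follows for small $c$. ∎

We now show, by induction from large to small $\tau$, that $\mathrm{SOLVE}_\tau(r)$ is half-accurate for $H_\tau x=r$. Suppose first that $R\tau\le\tau_0$. In a step of (4.1), let $\tilde r$ be the computed residual, and let $d$ be the sum of the two corrections. Put
$$
\tilde e=H_\tau^{-1}\tilde r,\qquad \rho=\|\tilde r\|^2_{H_{R\tau}^{-1}}+\|\tilde r\|^2_{B_\tau^{-1}} .
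$$
By (4.8), Lemma 4-1 and $H_\tau\le H_{R\tau}$,
$$
(\tilde r,d)_\Gamma\ge\rho/2,\qquad \|d\|_{H_\tau}^2\le C_2\rho,\qquad \rho\ge cR^{-1/6}\|\tilde e\|_{H_\tau}^2 .
$$
With $\alpha=1/(2C_2)$, it follows that
$$
\|\tilde e-\alpha d\|_{H_\tau}^2\le\|\tilde e\|_{H_\tau}^2-\frac\rho{4C_2}\le(1-cR^{-1/6})\|\tilde e\|_{H_\tau}^2 .
$$

Let $e_i=H_\tau^{-1}r-x_i$. The computed residual has error at most $C\eta\|x_i\|_\Gamma$, and $H_\tau\ge\beta I$. Hence $\|\tilde e-e_i\|_{H_\tau}\le C\eta\beta^{-1}\|x_i\|_{H_\tau}$, and
$$
\|e_{i+1}\|_{H_\tau}\le(1-cR^{-1/6})\|e_i\|_{H_\tau}+C\eta\beta^{-1}\big(\|e_0\|_{H_\tau}+\|e_i\|_{H_\tau}\big). \tag{4.9}
$$
If $\eta/\beta$ is sufficiently small in terms of $R$, then at most $C_3R^{1/6}$ steps give a half-accurate solution. The constant $C_3$ does not depend on $R$. Fix $R$ so that
$$
C_3R^{1/6}\le\tfrac12R^{1/3}.
$$
From now on, constants may depend on this fixed $R$.

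If $R\tau>\tau_0$, then $\tau$ is bounded below and $B_\tau\le CH_\tau$. The same calculation without the recursive term shows that a bounded number of solves suffices. This starts the induction.

Let $W(\tau)$ be the number of solves used by $\mathrm{SOLVE}_\tau$. For $R\tau\le\tau_0$,
$$
W(\tau)\le C_3R^{1/6}\big(W(R\tau)+C\tau^{-1/3}\big),\qquad\text{so}\qquad \tau^{1/3}W(\tau)\le\tfrac12(R\tau)^{1/3}W(R\tau)+C .
$$
Therefore $W(\tau)\le C\tau^{-1/3}$.

Finally, take $\tau=\beta^{1/3}$ and continue the outermost iteration for $C\log(1/\varepsilon)$ steps. The minimizer $u^*$ satisfies
$$
\|u^*\|_{H_\tau}\le\|y_d\|,\qquad F(u)-F(u^*)=\tfrac12\|u-u^*\|_{H_\tau}^2 .
$$
The computed right-hand side $S^*y_d$ has error at most $C\eta\|y_d\|$. Thus (4.9) gives $\|u-u^*\|_{H_\tau}\le(\varepsilon/2+C\eta/\beta)\|y_d\|$. This proves the following result.

**Proposition 4-3.** *Let $\Omega$ be a convex polygon, $0<\beta\le1$, $0<\varepsilon\le\frac12$ and $0\le\eta\le c\varepsilon\beta^2$. For every $y_d\in V$ and every $\eta$-accurate solver, the block method (4.1) returns a control with*
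$$
F(u)-\min F\le\varepsilon F(0)
$$
*after at most $C\beta^{-1/9}\log(1/\varepsilon)$ solves. The constants $c,C$ depend only on $\Omega$ and the mesh regularity.*

Now fix $\varepsilon<1/3$. Propositions 3-4 and 4-3 both apply on a convex polygon when $\beta$ is small, $\exp(-c_0\beta^{-1/9})\le\eta\le c\varepsilon\beta^2$ and $h\le\eta\beta$. In this range, the optimal worst-case number of solves among block methods is $\Theta(\beta^{-1/9})$.

## 5 An example with exact solves

In Section 3, the solver tolerance absorbs the effects of the mesh and of the distant boundary. We now show that the same exponent appears without any solver error. Let $\Omega$ be the unit disc, let $V$ consist of all functions in $H^1(\Omega)$ with mean zero, and let $\eta=0$. Fix $0<\varepsilon<\frac12$ and $k\ge1$.

Let $\vartheta$ be the polar angle. For $j\ge1$ and $l\ge0$, put $e_{j,l}=|x|^{j+2l}\cos j\vartheta$. Direct differentiation gives
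$$
G(e_{j,l},0)=\frac{\big(1+(2l+2)/j\big)e_{j,0}-e_{j,l+1}}{4(l+1)(j+l+1)},\qquad G(0,\gamma e_{j,l})=\frac{e_{j,0}}j .
$$

Take $y_d=\sum_{j=1}^J\alpha_je_{j,0}$, and let $u$ be returned after $k$ solves. Then $Su$ is a linear combination of products of at most $k+1$ of these two maps, applied to $y_d$. The second map is always applied last.

Each factor moves the index $l$ to $l+1$ or to $0$. Its coefficient is a rational function of $j$ that vanishes at infinity and whose denominator divides $j(j+l+1)$. In $k+1$ moves starting from $0$, at most $\lfloor(k+1)/(l+1)\rfloor$ moves can start at the index $l$. Consequently,
$$
y_d-Su=\sum_{j=1}^J\alpha_j\varphi(j)e_{j,0},\qquad \varphi=\frac pD,\qquad D(j)=j^{k+1}\prod_{i=1}^{k+1}(j+i)^{\lfloor(k+1)/i\rfloor},
$$
where $\varphi(\infty)=1$ and $p$ is a polynomial of degree at most $d:=\deg D\le Ck\log(k+1)$.

Put $j_0=14d/\varepsilon$ and $J=\lceil16d^2j_0/\varepsilon\rceil$. We claim that every $\varphi=p/D$ with $\deg p\le d$ satisfies
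$$
(1-\varepsilon/2)\,|\varphi(\infty)|\le\max_{1\le j\le J}|\varphi(j)| . \tag{5.1}
$$

To prove this, assume $p\ne0$ and use the variable $v=j_0/(j+j_0)$. Write $v_j$ for its value at the integer $j$. The function
$$
\Psi(v)=(1-v)^d\,\frac{p(j)}{(j+j_0)^d}
$$
is a polynomial of degree at most $2d$. It satisfies $\Psi(0)=\varphi(\infty)$, and $|\Psi(v_j)|\le|\varphi(j)|$ because $j_0\ge k+1$.

Let $m=|\Psi(v^*)|$ be the maximum of $|\Psi|$ on $[0,1]$. The polynomial $\Psi/(1-v)^d$ has degree at most $d$ and is bounded by $2^dm$ on $[0,\frac12]$. By the extremal growth property of Chebyshev polynomials, it is bounded by $12^dm$ on $[0,1]$. Hence $v^*\le11/12\le v_1$. There are two cases.

* If $v^*\le v_J$, Markov's inequality gives $|\Psi(v^*)-\Psi(v_J)|\le8d^2mj_0/J\le\varepsilon m/2$.
* If $v_{j+1}\le v^*\le v_j$ with $1\le j<J$, Bernstein's inequality gives $|\Psi'|\le7dm/\sqrt{v_{j+1}}$ on $[v_{j+1},v^*]$. Since $v_j-v_{j+1}=v_jv_{j+1}/j_0$, we obtain $|\Psi(v^*)-\Psi(v_{j+1})|\le7dm/j_0=\varepsilon m/2$.

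As $m\ge|\varphi(\infty)|$, this proves (5.1).

By (5.1) and the Hahn–Banach theorem, there are real numbers $\theta_j$ such that, for all these $\varphi$,
$$
\varphi(\infty)=\sum_{j=1}^J\theta_j\varphi(j),\qquad \sum_{j=1}^J|\theta_j|\le(1-\varepsilon/2)^{-1}.
$$
Choose $\alpha_j$ so that $\|\alpha_je_{j,0}\|^2=|\theta_j|$. Then $\|y_d\|^2\le(1-\varepsilon/2)^{-1}$. For any returned control, $\varphi(\infty)=1$ and the Cauchy–Schwarz inequality give $1\le\|y_d\|\,\|y_d-Su\|$. Thus
$$
\|y_d-Su\|^2\ge(1-\varepsilon)\|y_d\|^2 .
$$

On the other hand, the control $\partial_ny_d$ has the state $y_d$, and $\|\partial_ny_d\|_\Gamma^2\le4J^3\|y_d\|^2$. Hence $\min F\le4\beta J^3F(0)$. Since $J\le Cd^3/\varepsilon^2$, we obtain the last result.

**Proposition 5-1.** *Consider the undiscretized problem on the unit disc with exact solves. For each $0<\varepsilon<\frac12$ there is $c_\varepsilon>0$ with the following property. If $k\ge1$ and $k\log(k+1)\le c_\varepsilon\beta^{-1/9}$, then there is a nonzero harmonic polynomial $y_d$ such that $\min F\le\varepsilon F(0)$, while every block method with at most $k$ solves returns a control with $F(u)\ge(1-\varepsilon)F(0)$.*

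## 6 Conclusion

We have studied how far permuted preconditioning can be improved while keeping its basic operation, the solve with the extended stiffness matrix. On convex polygons, $O(\beta^{-1/9})$ sufficiently accurate solves give any fixed accuracy in the cost functional, uniformly in the mesh size. Under the tolerance and mesh conditions of Proposition 3-4, no block method has a better worst-case order. In that setting, logarithmic or bounded growth in $1/\beta$ requires tools outside the class, such as those of [6].

The results are asymptotic, and we have not optimized the constants or tested the method numerically. The lower bound for exact finite element solves on a polygon remains open, as does the upper bound on nonconvex polygons.
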